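# ON THE ORDER OF RELAXATION IN MULTILEVEL SCHWARZ METHODS WITH PARTIAL REFINEMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which refinement regions the multiplicative multilevel Schwarz method converges uniformly in every order of relaxation. The setting is that of linear elements on nested, shape regular meshes with geometrically decreasing sizes, Dirichlet conditions, and measurable coefficients with fixed ellipticity bounds. The answer is given by the Carleson packing constant $\Lambda$ of the regions. If $E$ is the error operator of one sweep, the largest value of $(1-\|E\|_a^2)^{-1}$ over all coefficients and orders is comparable to $\Lambda$, and the lexicographic order is already this slow. If whole levels are relaxed in an arbitrary sequence, the largest value is comparable to $\log 2\Lambda$. We also find the sharp bound over all orders for each modulus of continuity $\omega$ of the coefficients. Under refinement everywhere, it is independent of the number of levels if and only if $\omega(t)=O(|\log t|^{-1/2})$.

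*Key words and phrases:* Schwarz methods, partial refinement, Gauss-Seidel ordering, rough coefficients, Carleson condition.

## 1. Introduction.

Let $\Omega\subset R^n$ be a bounded Lipschitz polyhedral domain. We study iterative methods for the finite element problem

$$a(u_h,v):=\int_\Omega A\nabla u_h\cdot\nabla v\,dx=f(v),\qquad \forall v\in V^h\subset H^1_0(\Omega).\tag{1}$$

We fix $\mu>1$ and let $\mathcal A$ be the class of measurable symmetric matrix functions with $\mu^{-1}I\le A\le\mu I$. The composite space $V^h$ is obtained by refining the mesh in nested regions $\Omega=\Omega_1\supset\dots\supset\Omega_k$. A sweep of the multiplicative Schwarz method relaxes each nodal function of each level once. If $E$ is its error operator and $\|\cdot\|_a$ is the energy norm, we put

$$\kappa=(1-\|E\|_a^2)^{-1}.\tag{2}$$

This is the condition number obtained when the sweep, followed by its reverse, is used as a preconditioner.

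Cheng [3] bounds $\kappa$ for the sweep that goes through the levels in their natural order. The argument uses the matrix $\Theta$ of cosines of the angles between the subspaces, and it has two notable features. It does not depend on the order of the relaxations. It also removes the regions from the estimate of $\Theta$, by comparison with refinement everywhere, for which Zhang's bound [17] is quoted. Bounds of this kind rest on strengthened Cauchy-Schwarz inequalities, which are proved for coefficients with some piecewise smoothness [2], [16]. The problem in [3] is posed, however, for measurable coefficients. This suggests a question: *for which regions, and for which coefficients, is the order really irrelevant?*

Unconventional orders do occur. The point-oriented methods of Griebel, Zenger and Zimmer [9], see also [7], move through the domain and treat all levels at one point before going to the next. The best estimate known to us for general orders and measurable coefficients is that of Griebel and Oswald [8], which loses the squared logarithm of the number of subspaces. Oswald [13] showed that a logarithmic loss occurs for specially constructed matrices; see also [14]. Those examples do not decide what happens for (1).

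We show that the regions enter through one number $\Lambda\in[1,k]$, defined in (9). It equals $k$ for refinement everywhere, and it is bounded for geometric refinement towards points, edges or faces. Up to constant factors, the worst values of $\kappa$ over $A\in\mathcal A$ are as follows.

| Orders allowed | Bound from [8] | Sharp value |
|---|---|---|
| all orders | $k^2$ | $\Lambda$ |
| one given lexicographic order | $k^2$ | $\Lambda$ |
| whole levels, in any sequence | $\log^2 2k$ | $\log 2\Lambda$ |

For orders consisting of $r$ stretches on which the level is monotone, the sharp value is $\min\{\Lambda,\log 2r\}$. We also determine the first two rows for every modulus of continuity. The additive method is optimal in all these cases, so the loss is due to the order.

Several ideas come from harmonic analysis. We split off a paraproduct and estimate it by a Carleson measure, as in [5]. Our slow orders are modelled on the divergent rearrangements of Haar series of Ul'yanov and Olevskii; see [11]. Karagulyan [10] proved a maximal inequality for Haar polynomials with the same square root of a logarithm as in our Lemma 6. An additional difficulty here is that the nodal functions are linearly dependent, so a large triangular part of their Gram matrix does not by itself imply slow convergence.

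In Section 2, we describe the algorithm and its matrix form. In Section 3, we introduce the packing constant. In Section 4, we state the main results and prove the upper bounds. In Section 5, we prove the lower bounds and discuss some variants.

## 2. Multiplicative Schwarz methods with partial refinement in an arbitrary order.

Simplices are taken to be closed.

**Assumption 1.** *The conforming simplicial triangulations $\mathcal T_1,\mathcal T_2,\dots$ of $\Omega$ are nested and uniformly shape regular. Each simplex of $\mathcal T_l$ is divided into at least two simplices of $\mathcal T_{l+1}$, and its diameter lies between fixed positive multiples of $h_l=q^l$, where $0<q<1$.*

**Assumption 2.** *We have $\Omega=\Omega_1\supset\dots\supset\Omega_k$, and for $l\ge2$ the set $\Omega_l$ is the interior of a union of simplices of $\mathcal T_{l-1}$.*

These assumptions hold throughout, and nothing else is required of the regions. We put $\Omega_l=\emptyset$ for $l>k$. The positive constants $c$ and $C$, and those implied by $\asymp$, depend only on $\Omega$, $\mu$ and the constants of Assumption 1.

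Let $\tilde V_l\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions on $\mathcal T_l$. Let $\mathcal I$ be the set of pairs $i=(l_i,z_i)$ in which $z_i$ is a vertex of $\mathcal T_{l_i}$ lying in $\Omega_{l_i}$. We suppose that $\mathcal I\ne\emptyset$. Let $\psi_i$ be the corresponding nodal function multiplied by $h_{l_i}^{1-n/2}$. Then

$$|\nabla\psi_i|\le Ch_{l_i}^{-n/2},\qquad a(\psi_i,\psi_i)\asymp1 .$$

The $\psi_i$ of level $l$ span the functions in $\tilde V_l$ which vanish outside $\Omega_l$. The space $V^h$ is the span of all the $\psi_i$. We denote by $P_i$ the $a$-orthogonal projection onto the span of $\psi_i$.

**Algorithm 1.** *Choose a total order $\prec$ on $\mathcal I$. For each $i$, in this order, correct the approximate solution along $\psi_i$, so that the error $e$ is replaced by $(I-P_i)e$.*

The product of these factors is $E$, and $\kappa=\kappa(A,\prec)\ge1$ is given by (2).

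**Definition 1.** *An order is lexicographic in the direction of a unit vector $\xi$ if, for all $i$ and $j$,*

$$i\prec j\ \text{ when }\ \xi\cdot z_i<\xi\cdot z_j,\qquad j\prec i\ \text{ when }\ \xi\cdot z_i>\xi\cdot z_j.\tag{3}$$

*It is levelwise if the indices of each level are consecutive; the levels may come in any sequence. It has at most $r$ runs if it can be cut into at most $r$ intervals, on each of which $l_i$ is nondecreasing or nonincreasing.*

Let $G_{ji}=a(\psi_i,\psi_j)$, and let $G^0$ be this matrix for $A=I$. We write $|w|$ for the Euclidean norm of a vector, $\|X\|$ for the spectral norm of a matrix, and $|X|$ for the matrix of absolute values. The matrix of cosines is $\Theta_{ji}=|G_{ji}|(G_{ii}G_{jj})^{-1/2}$, so $\|\Theta\|\asymp\|\,|G|\,\|$.

We shall use the Schur test in the following form. Fix $t\ge0$. Suppose that $|X_{ji}|\le Cq^{nt/2}$, and that $X_{ji}=0$ unless $l_j=l_i+t$ and the supports of $\psi_i$ and $\psi_j$ overlap. Each row then has a bounded number of nonzero entries. If each column has at most $C\theta q^{-nt}$ of them, then multiplying the largest row and column sums gives

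$$\|\,|X|\,\|^2\le C\theta.\tag{4}$$

For each $j$, fix a simplex $\tau_j\in\mathcal T_{l_j}$ with vertex $z_j$. Put $\beta_j=\int A\nabla\psi_j\,dx$ if $z_j$ is interior to a simplex of $\mathcal T_1$, and $\beta_j=0$ otherwise. Define

$$B_{ji}=\beta_j\cdot(\nabla\psi_i)|_{\tau_j}\ \text{ if } l_i<l_j,\qquad B_{ji}=0\ \text{ otherwise}.$$

**Lemma 1.** *We have $G=B+B^T+N$ with $\|\,|N|\,\|\le C$. In particular $\|\,|G^0|\,\|\le C$, and*

$$\sum_j\Big(\int g\cdot\nabla\psi_j\,dx\Big)^2\le C\|g\|_{L^2}^2,\qquad\forall g\in L^2(\Omega)^n.\tag{5}$$

*Proof.* The matrix $N$ is symmetric. Consider its entries with $l_j=l_i+t$, which are bounded by $Cq^{nt/2}$. For $t=0$, use (4) with $\theta=1$.

Let $t>0$. If $z_j$ is interior to a simplex of $\mathcal T_{l_i}$, then $\nabla\psi_i$ is constant on the support of $\psi_j$, and $N_{ji}=0$. Hence $N_{ji}\neq0$ only if $z_j$ lies on the boundary of a simplex of $\mathcal T_{l_i}$ with vertex $z_i$. There are at most $Cq^{-(n-1)t}$ such nodes, so (4) holds with $\theta=q^t$. Summation over $t$ gives the bound for $N$.

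For $A=I$ all $\beta_j$ vanish, so $G^0=N$. Finally, (5) is the dual form of $\|G^0\|\le C$. ∎

The next lemma expresses the optimality of the additive method. Under various conditions on the regions it is contained in [1], [3], [4], [12]. We include a proof because our regions are arbitrary. It uses the following standard estimate for refinement everywhere [1], [12], [16]:

$$\sum_{l\ge1}h_l^{-2}\inf_{v\in\tilde V_l}\|u-v\|_{L^2}^2\le C|u|_{H^1}^2,\qquad\forall u\in H_0^1(\Omega).\tag{6}$$

**Lemma 2.** *For $u\in V^h$, let $\rho(u)=(a(u,\psi_j))_{j\in\mathcal I}$. Then $|\rho(u)|\asymp\|u\|_a$.*

*Proof.* The upper bound follows from (5). For the lower bound we use quasi-interpolants of the type in [15].

The set $\Omega\setminus\Omega_{l+1}$ is covered by the simplices of $\mathcal T_l$ that are disjoint from $\Omega_{l+1}$, and $u$ is linear on each of these. For each interior vertex $z$ of $\mathcal T_l$, choose a simplex of $\mathcal T_l$ containing $z$, and take it disjoint from $\Omega_{l+1}$ if $z\notin\Omega_{l+1}$. Let $R_lu(z)$ be the value at $z$ of the $L^2$ projection of $u$ onto the linear functions on this simplex.

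This defines a uniformly $L^2$-bounded projection $R_l$ onto $\tilde V_l$. It satisfies $R_lu=u$ outside $\Omega_{l+1}$, and in particular $R_ku=u$. With $R_0=0$, the function $u_l=(R_l-R_{l-1})u\in\tilde V_l$ vanishes outside $\Omega_l$. Hence $u=\sum_lu_l=\sum_i x_i\psi_i$, where

$$|x|^2\le C\sum_lh_l^{-2}\|u_l\|_{L^2}^2\le C\|u\|_a^2$$

by (6) and Friedrichs' inequality. Therefore $\|u\|_a^2=x\cdot\rho(u)\le C\|u\|_a|\rho(u)|$. ∎

Let $M_{ji}=G_{ji}$ for $i\preceq j$, and $M_{ji}=0$ otherwise. Let $M^0$ be formed in the same way from $G^0$. By Lemma 1, $\|M^0\|\le C$ for every order.

**Lemma 3.** *We have $\|M^{-1}\|\le C$ and*

$$\|e\|_a^2-\|Ee\|_a^2\asymp|M^{-1}\rho(e)|^2,\qquad \forall e\in V^h.\tag{7}$$

*Consequently $\kappa\le C\|M\|^2\le C\|\Theta\|^2$. Moreover, for all $e\in V^h$ and $w\in R^{\mathcal I}$,*

$$\|e\|_a^2\le C\kappa\,\big(|w|^2+|Mw-\rho(e)|^2\big).\tag{8}$$

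*Proof.* Since $M+M^T=G+\operatorname{diag}G\ge cI$, we have $\|M^{-1}\|\le C$. Step $j$ of the sweep subtracts a multiple $x_j\psi_j$ from the error, where $a(e-\sum_{i\preceq j}x_i\psi_i,\psi_j)=0$. Thus $Mx=\rho(e)$. This step lowers the squared energy norm by $G_{jj}x_j^2$, which gives (7).

Now $\kappa$ is the maximum of $\|e\|_a^2/(\|e\|_a^2-\|Ee\|_a^2)$. The upper bound follows from Lemma 2, and (8) follows from $M^{-1}\rho(e)=w-M^{-1}(Mw-\rho(e))$. ∎

## 3. The packing constant of the refinement regions and some of its properties.

**Definition 2.** *For $1\le p\le k$, let*

$$\Lambda_p=\max_{l\le p}\ \max_{K\in\mathcal T_l}\ \frac1{|K|}\sum_{m=l}^p|K\cap\Omega_m|,\qquad\Lambda=\Lambda_k.\tag{9}$$

Thus $\Lambda$ measures the largest average depth of refinement below a simplex. The sequence $\Lambda_p$ is nondecreasing, and $1\le\Lambda_p\le p$.

**Example.** For refinement everywhere, $\Lambda_p=p$. If each $\Omega_l$ lies within distance $O(h_l)$ of a fixed finite union of hyperplanes, then $|K\cap\Omega_{l+t}|=O(q^t|K|)$ for $K\in\mathcal T_l$, and $\Lambda$ is bounded independently of $k$.

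It is not enough that the regions shrink geometrically. Suppose that each $\Omega_l$ contains the points of $\Omega$ within distance $h_l^\gamma$ of a fixed $x_0\in\overline\Omega$, where $0<\gamma<1$. Then $\overline\Omega_k$ contains a simplex of level $\gamma k+O(1)$, so $\Lambda\ge(1-\gamma)k-O(1)$.

**Lemma 4.** (a) *For $K\in\mathcal T_l$ and $t\ge0$, we have $|K\cap\Omega_{l+t}|\le\Lambda \exp(-t/\Lambda)|K|$.*

(b) *Let $0<\delta<1$, and let $t$ be an integer with $0\le t\le\delta\Lambda_p$. Then there are $l\le p-t$ and $K\in\mathcal T_l$ with $|K\setminus\Omega_{l+t}|\le\delta|K|$.*

*Proof.* For $K\in\mathcal T_l$, put $\sigma_t=\sum_{m=l+t}^p|K\cap\Omega_m|$. We apply (9) to the simplices of $\mathcal T_{l+t}$ which make up $K\cap\Omega_{l+t}$ and obtain, for $l+t\le p$,

$$\sigma_t\le\Lambda_p|K\cap\Omega_{l+t}|=\Lambda_p(\sigma_t-\sigma_{t+1}).\tag{10}$$

For $p=k$ this gives $\sigma_{t+1}\le(1-1/\Lambda)\sigma_t$. Since $\sigma_0\le\Lambda|K|$, part (a) follows.

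For (b), take $l$ and $K$ attaining the maximum in (9). Then $t<\Lambda_p\le p-l+1$, so $l+t\le p$. By (10),

$$\Lambda_p|K|=\sigma_0\le t|K|+\Lambda_p|K\cap\Omega_{l+t}|,$$

which is the assertion. ∎

We write $\langle g\rangle_T$ for the mean of $g$ over $T$, and we recall the Carleson embedding theorem. Suppose that numbers $\alpha_T\ge0$, indexed by the simplices of all levels, satisfy $\sum_{T\subset K}\alpha_T\le L|K|$ for every such simplex $K$. Then

$$\sum_T\alpha_T\langle g\rangle_T^2\le4L\|g\|_{L^2}^2.\tag{11}$$

Indeed, the simplices with $\langle|g|\rangle_T>\lambda$ have total weight at most $L$ times the measure of their union. One integrates this against $2\lambda\,d\lambda$ and uses Doob's maximal inequality.

**Definition 3.** *A modulus is a nondecreasing function $\omega:(0,\infty)\to(0,\mu]$ such that $\omega(t)/t$ is nonincreasing. The class $\mathcal A_\omega$ consists of the $A\in\mathcal A$ with $\|A(x)-A(y)\|\le\omega(|x-y|)$ for almost all $x,y$ in the same simplex of $\mathcal T_1$.*

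We do not require $\omega(0+)=0$. The choice $\omega\equiv\mu$ gives $\mathcal A_\omega=\mathcal A$.

**Lemma 5.** *Let $A\in\mathcal A_\omega$ and $1\le p\le k$. Then*

$$\sum_{l_j\ge p}|\beta_j|^2\langle g\rangle_{\tau_j}^2\le C\omega(h_p)^2\|g\|_{L^2}^2,\qquad\forall g\in L^2(\Omega).\tag{12}$$

*If $w_i=0$ for $l_i>p$, then the function $g_w=\sum_i|w_i||\nabla\psi_i|$ satisfies*

$$\|g_w\|_{L^2}^2\le C\Lambda_p|w|^2.\tag{13}$$

*Proof.* Let $K\in\mathcal T_l$ with $l\ge p$. Let $K^*$ be the set of points within distance $Ch_l$ of $K$ in the simplex of $\mathcal T_1$ that contains $K$. If $\tau_j\subset K$ and $\beta_j\ne0$, then $\psi_j$ is supported in $K^*$. Since $\int\nabla\psi_j\,dx=0$,

$$\beta_j=\int_{K^*}(A-\langle A\rangle_{K^*})\nabla\psi_j\,dx.$$

We apply (5) to the rows of $1_{K^*}(A-\langle A\rangle_{K^*})$ and find

$$\sum_{\tau_j\subset K,\ l_j\ge p}|\beta_j|^2\le C\omega(Ch_l)^2|K^*|\le C\omega(h_p)^2|K|.$$

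The resulting bound also holds for $l<p$, by dividing $K$ into simplices of level $p$. Now (11) gives (12).

For (13), put $\alpha_T=|T|$ if $T\in\mathcal T_l$, $T\subset\overline\Omega_l$ and $l\le p$, and put $\alpha_T=0$ otherwise. By (9), these weights satisfy the hypothesis of (11) with $L=\Lambda_p$. For $g\ge0$,

$$\int g\,g_w\,dx\le C\sum_i|w_i|\sum_{T\in\mathcal T_{l_i},\ z_i\in T}|T|^{1/2}\langle g\rangle_T\le C|w|\Big(\sum_T\alpha_T\langle g\rangle_T^2\Big)^{1/2}.$$

We take $g=g_w$ and use (11). ∎

## 4. The main results and the upper bounds.

**Theorem 1.** *Under Assumptions 1 and 2, let $\omega$ be a modulus and put*

$$\Gamma=1+\max_{p\le k}\ \omega(h_p)^2\Lambda_p.$$

(a) *For every $A\in\mathcal A_\omega$ and every order, $\kappa\le C\|\Theta\|^2\le C\Gamma$.*

(b) *For every unit vector $\xi$ there is a scalar coefficient $A\in\mathcal A_\omega$ such that $\kappa\ge c\Gamma$ for every order that is lexicographic in the direction $\xi$.*

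*In particular, the supremum of $\kappa$ over $A\in\mathcal A$ and all orders is comparable to $\Lambda$.*

**Corollary 1.** *Suppose that $\Omega_l=\Omega$ for all $l\le k$. For every modulus $\omega$ and every $\xi$ there is one scalar $A\in\mathcal A_\omega$, independent of $k$, such that*

$$\kappa\asymp\|\Theta\|^2\asymp1+\max_{p\le k}\ p\,\omega(h_p)^2$$

*for all $k$ and all orders lexicographic in the direction $\xi$. Hence every $A\in\mathcal A_\omega$ has $\kappa$ bounded over all $k$ and all orders if and only if $\omega(t)=O(|\log t|^{-1/2})$ as $t\to0$.*

**Theorem 2.** *Under Assumptions 1 and 2, the supremum of $\kappa$ over $A\in\mathcal A$ and all orders with at most $r$ runs is comparable to $\min\{\Lambda,\log2r\}$.*

**Theorem 3.** *Under Assumptions 1 and 2, the supremum of $\kappa$ over $A\in\mathcal A$ and all levelwise orders is comparable to $\log2\Lambda$.*

Let us compare these statements with [3]. The uniform bound for $\Theta$ used there holds for a class much larger than the piecewise Hölder continuous coefficients. It fails for some continuous coefficients. Taking $\omega$ to be a small constant, we see that $\|\Theta\|^2$ and $\kappa$ can grow linearly in $k$ for a fixed coefficient arbitrarily close to $I$. The order considered in [3] has a single run and is not affected; the point of Theorem 2 is the growth in $r$.

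*Proof of Theorem 1(a).* By Lemmas 1 and 3, it suffices to show that $\|\,|B|\,\|^2\le C\Gamma$. Divide the levels into the intervals $J_\nu=\{l\le k:4^\nu\le\Lambda_l<4^{\nu+1}\}$, $\nu\ge0$.

Consider the block of $|B|$ with row levels in $J_\nu$ and column levels in $J_{\nu'}$. It vanishes unless $\nu'\le\nu$. For $p=\min J_\nu$ we have $\omega(h_p)^2\le4^{-\nu}\Gamma$. Also,

$$\big|(|B|w)_j\big|\le|\beta_j|\langle g_w\rangle_{\tau_j}.$$

By (12) and (13), the block has norm at most $C\Gamma^{1/2}2^{\nu'-\nu}$. Blocks with the same value of $\nu-\nu'$ have disjoint rows and disjoint columns. Summation over this value completes the proof. ∎

For Theorems 2 and 3 we cannot pass to absolute values. We use instead the martingale form of Nemirovski's inequality. If the partial sums of $d_1,d_2,\dots$ form an $R^d$-valued martingale on $\Omega$, then

$$\int\max_p\Big|\sum_{l\le p}d_l\Big|_\infty^2dx\le C\log(2d)\sum_l\int|d_l|_\infty^2\,dx.\tag{14}$$

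To see this, take $\gamma=2+\log d$, so that $|x|_\infty\le|x|_\gamma\le 3|x|_\infty$. By [6],

$$|x+y|_\gamma^2\le|x|_\gamma^2+J(x)\cdot y+(\gamma-1)|y|_\gamma^2,$$

where $J$ is the gradient of $|\cdot|_\gamma^2$. Apply this to successive partial sums. The linear terms integrate to zero, and Doob's inequality gives (14).

**Lemma 6.** *Let $A\in\mathcal A$, and suppose that the restriction of the order to $\mathcal J\subset\mathcal I$ has at most $r$ runs. Then the principal submatrix of $M$ on $\mathcal J$ has norm at most $C(\log2r)^{1/2}$.*

*Proof.* All indices in this proof belong to $\mathcal J$. Let $B_\prec$ and $B_\succ$ keep the entries $B_{ji}$ with $i\prec j$ and $i\succ j$, respectively. By Lemma 1, the submatrix differs from $B_\prec+B_\succ^T$ by a matrix of norm at most $C$. The reversed order also has at most $r$ runs, so it suffices to estimate $B_\prec$.

Let $\mathcal J_\nu$ be the union of the first $\nu$ runs, with $\mathcal J_0=\emptyset$. Given $w$, put

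$$g_l^\nu=\sum_{i\in\mathcal J_\nu,\ l_i=l}w_i\nabla\psi_i,\qquad g^*=\max_{\nu,p}\Big|\sum_{l\le p}g_l^\nu\Big|.$$

Let $j$ lie in run $\nu$. Among the indices of level less than $l_j$, those preceding $j$ are exactly those in $\mathcal J_\nu$ if the run is nondecreasing, and exactly those in $\mathcal J_{\nu-1}$ if it is nonincreasing. Hence $|(B_\prec w)_j|\le|\beta_j|\langle g^*\rangle_{\tau_j}$, and (12) gives $|B_\prec w|\le C\|g^*\|_{L^2}$.

Regard $g_l=(g_l^\nu)_{1\le\nu\le r}$ as a function with values in $R^{nr}$. Let $\mathbb E_l$ denote averaging over the simplices of $\mathcal T_l$, with $\mathbb E_l=0$ for $l\le0$. If $T\in\mathcal T_{l-t}$ and $l_i=l$, then $\int_T\nabla\psi_i\,dx$ vanishes unless $z_i\in\partial T$. There are at most $Cq^{-(n-1)t}$ such nodes, and each integral is at most $Ch_l^{n/2}$ in size. By the Cauchy-Schwarz inequality,

$$|T|\,|\langle g_l\rangle_T|_\infty^2\le Cq^t\sum_{l_i=l,\ z_i\in\partial T}w_i^2 .$$

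Summing over $T$, we get

$$\int|\mathbb E_{l-t}g_l|_\infty^2\,dx\le Cq^t\sum_{l_i=l}w_i^2,\qquad t\ge0.\tag{15}$$

Now write $g_l=\sum_{t\ge0}(\mathbb E_{l-t}-\mathbb E_{l-t-1})g_l$. For fixed $t$, the partial sums in $l$ of these terms form a martingale. By (14) and (15),

$$\|g^*\|_{L^2}\le C(\log2r)^{1/2}\sum_{t\ge0}q^{t/2}|w|\le C(\log 2r)^{1/2}|w|.\qquad∎$$

*Proof of the upper bounds in Theorems 2 and 3.* For Theorem 2, combine Lemmas 3 and 6 with Theorem 1(a).

For Theorem 3, divide the levels into consecutive groups of $L=\lceil\Lambda^2\rceil$ levels. The restriction of a levelwise order to two adjacent groups has at most $2L$ runs. By Lemma 6, the block tridiagonal part of $M$ has norm at most $C(\log4L)^{1/2}$.

The other entries have $|l_i-l_j|=t>L$. By Lemma 4(a), the support of $\psi_i$ overlaps the supports of at most $C\Lambda\exp(-t/\Lambda)q^{-nt}$ functions $\psi_j$ of level $l_i+t$. By (4), these entries form a matrix of norm at most

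$$C\sum_{t>L}\Lambda^{1/2}\exp\Big(-\frac t{2\Lambda}\Big)\le C\Lambda^{3/2}\exp(-\Lambda/2)\le C.$$

Thus $\kappa\le C\|M\|^2\le C\log2\Lambda$. ∎

## 5. The lower bounds and some variants.

By (8), we need a short vector $w$ for which $Mw$ is close to the residual of a large error. We shall choose $w$ on coarse levels, so that the gradients of those terms which precede a fine node add up there instead of cancelling. An oscillating coefficient then turns this sum into a residual on the fine levels.

By Assumption 1 there is an integer $1\le s\le C$ such that each $T\in\mathcal T_l$ has a vertex $z_T$ of $\mathcal T_{l+s}$ in its interior. We write $l(T)=l$ and $i(T)=(l+s,z_T)$. Let $\chi_T$ be $h_{l+s}$ times the nodal function of $\mathcal T_{l+s}$ at $z_T$. It is supported in $T$, and for every unit vector $\eta$,

$$|\nabla\chi_T|\le C,\qquad\int_T(\eta\cdot\nabla\chi_T)^2dx\ge(\operatorname{diam}T)^{-2}\|\chi_T\|_{L^2}^2\ge c|T|.\tag{16}$$

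We call $T$ *active* if $i(T)\in\mathcal I$; then $\chi_T\in V^h$. If $T$ is inactive, then $z_T$ lies in a simplex of $\mathcal T_{l+s-1}$ which is disjoint from $\Omega_{l+s}$ and contained in $T$. Hence

$$|T|\le C|T\setminus\Omega_p|\qquad\text{if $T$ is inactive and } p\ge l(T)+s.\tag{17}$$

On each simplex of $\mathcal T_{l+s}$, let $\vartheta$ be the product of the barycentric coordinates. It vanishes on the boundary of each of these simplices and has the same mean on all of them. For a small constant $c_0$, the function $b_{T,\eta}=c_0\vartheta\,\eta\cdot\nabla\chi_T$ is therefore Lipschitz on $R^n$, vanishes outside the interior of $T$, and satisfies

$$|b_{T,\eta}|\le1,\quad|\nabla b_{T,\eta}|\le\frac C{h_{l(T)}},\quad\int b_{T,\eta}\,dx=0,\quad\int b_{T,\eta}\,\eta\cdot\nabla\chi_T\,dx\ge c|T|.\tag{18}$$

**Lemma 7.** *Let $\mathcal S$ and $\mathcal P$ be families of active simplices. Suppose that the members of $\mathcal P$ have disjoint interiors and that every $\chi_U$, $U\in\mathcal S$, is linear on each of them. For $T\in\mathcal P$, let vectors $F_T=|F_T|\eta_T$ be given, with $|\eta_T|=1$, and put $b=\sum_{T\in\mathcal P}b_{T,\eta_T}$. For a given order, define*

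$$u_j=\sum_{U\in\mathcal S,\ i(U)\preceq j}\chi_U,\qquad y_{T,t}=\max\big\{\big|(\nabla u_j)|_T-F_T\big|:\ z_j\in T,\ l_j=l(T)+t\big\},$$

*an empty maximum being zero. If $0<\varepsilon\le1$, and $A\in\mathcal A$ equals $(1+\varepsilon b)I$ on the members of $\mathcal S$, then*

$$\varepsilon^2\sum_{T\in\mathcal P}|T||F_T|^2\le C\kappa\Big(\sum_{U\in\mathcal S}|U|+\sum_{T\in\mathcal P}|T|\sum_{t\ge1}q^{2t}y_{T,t}^2\Big).\tag{19}$$

*Proof.* Write $b_T=b_{T,\eta_T}$, and define $e\in V^h$ by

$$a(e,v)=\varepsilon\sum_{T\in\mathcal P}\int b_TF_T\cdot\nabla v\,dx,\qquad\forall v\in V^h.$$

Put $Q=\sum_{\mathcal P}|T||F_T|^2$ and test with $v=\sum_{\mathcal P}|F_T|\chi_T$. By (16) and (18), $\|v\|_a^2\le CQ$ and $a(e,v)\ge c\varepsilon Q$. Thus $\|e\|_a^2\ge c\varepsilon^2Q$.

Let $w_i=h_{l_i}^{n/2}$ if $i=i(U)$ for some $U\in\mathcal S$, and $w_i=0$ otherwise. Then $|w|^2\le C\sum_{\mathcal S}|U|$ and $(Mw)_j=a(u_j,\psi_j)$. It follows that

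$$Mw-\rho(e)=M^0w+\zeta,\qquad\zeta_j=\varepsilon\sum_{T\in\mathcal P}\big((\nabla u_j)|_T-F_T\big)\cdot\int b_T\nabla\psi_j\,dx.$$

The last integral vanishes if $l_j\le l(T)$, because $b_T$ has mean zero. If $l_j=l(T)+t$ with $t\ge1$, it vanishes unless $z_j\in T$, and integration by parts bounds it by $Cq^th_{l_j}^{n/2}$.

For each $j$, only a bounded number of $T\in\mathcal P$ contribute, since each of them contains a simplex of $\mathcal T_{l_j}$ with vertex $z_j$. Each such $T$ contains at most $C|T|h_{l_j}^{-n}$ nodes of level $l_j$. Therefore

$$|\zeta|^2\le C\sum_{T\in\mathcal P}|T|\sum_{t\ge1}q^{2t}y_{T,t}^2 .$$

Since $\|M^0\|\le C$, the result follows from (8). ∎

**Lemma 8.** *There is a constant $\delta\in(0,1)$ with the following property. Let $K\in\mathcal T_l$ and $m\ge1$ satisfy $|K\setminus\Omega_{l+m+2s}|\le\delta|K|$, and let $\xi$ be a unit vector. Then there are a set $S\subset\mathcal I$ of at most $Cq^{-nm}$ indices, all of level greater than $1$, and a Lipschitz function $b$ vanishing outside the interior of $K$, with $|b|\le1$ and $|\nabla b|\le C/h_{l+m}$, such that*

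$$\kappa\ge c\,\varepsilon^2m$$

*whenever $0<\varepsilon\le1$, $A\in\mathcal A$ equals $(1+\varepsilon b)I$ on $K$, and (3) holds for all $i\in S$ and all $j$ with $l_j>1$.*

*Proof.* Let $\mathcal S$ consist of the active simplices in $K$ of levels $l,\dots,l+m-1$, and let $S=\{i(U):U\in\mathcal S\}$. Let $\mathcal P$ consist of the active simplices in $K$ of level $l^*=l+m+s$. By (17), on each of these levels the inactive simplices in $K$ have total measure at most $C\delta|K|$. In particular,

$$(1-C\delta)m|K|\le\sum_{U\in\mathcal S}|U|\le m|K|.$$

Let $H_U=\{x:\xi\cdot x>\xi\cdot z_U\}$, and put

$$F=\sum_{U\in\mathcal S}1_{H_U}\nabla\chi_U,\qquad F_T=\langle F\rangle_T.$$

Then $|F|\le Cm$. We take $b$ from Lemma 7; it has the stated properties by (18).

We have $\chi_U\ge ch_{l(U)}$ on a ball of radius $ch_{l(U)}$ about $z_U$. The divergence theorem therefore gives

$$-\int_K\xi\cdot F\,dx=\sum_{U\in\mathcal S}\int_{\partial H_U}\chi_U\,dS\ge c\sum_{U\in\mathcal S}|U|.$$

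The inactive simplices of level $l^*$ contribute at most $C\delta m|K|$ to the left side. If $\delta$ is a sufficiently small constant, it follows that $\sum_{\mathcal P}|T||F_T|\ge cm|K|$. By the Cauchy-Schwarz inequality,

$$\sum_{T\in\mathcal P}|T||F_T|^2\ge cm^2|K|.\tag{20}$$

Next, let $z_j\in T\in\mathcal P$ and $l_j>l^*$. If $T$ does not meet the hyperplane $\partial H_U$, then (3) shows that $i(U)\preceq j$ exactly when $T\subset H_U$. Such a $U$ contributes the same vector to $(\nabla u_j)|_T$ and to $F_T$. Hence $y_{T,t}\le C\nu_T$, where $\nu_T$ is the number of $U\in\mathcal S$ with $T\subset U$ and $T\cap\partial H_U\ne\emptyset$.

For a given $U$, the simplices $T$ with this property have total measure at most $Cq^{l^*-l(U)}|U|$. The $U$ of one level have disjoint interiors. The triangle inequality in $L^2$, applied over the levels, gives

$$\Big(\sum_{T\in\mathcal P}|T|\nu_T^2\Big)^{1/2}\le C\sum_{l'<l^*}q^{(l^*-l')/2}|K|^{1/2}\le C|K|^{1/2}.$$

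Now (19) and (20) yield $\varepsilon^2m^2|K|\le C\kappa\,(m+1)|K|$. ∎

*Proof of Theorem 1(b).* Let $p$ attain the maximum in the definition of $\Gamma$. Since $\kappa\ge1$ and $\omega\le\mu$, we may assume that $\Lambda_p$ exceeds a large constant. Then $m=\lfloor\delta\Lambda_p\rfloor-2s\ge c\Lambda_p$. Lemma 4(b) supplies a simplex $K$ to which Lemma 8 applies, with $l+m+2s\le p$.

Put $\varepsilon=c_1\omega(h_p)$ and $A=(1+\varepsilon b)I$. If $c_1$ is a small constant, then $\varepsilon\le1-\mu^{-1}$, so $A\in\mathcal A$. By the monotonicity properties of $\omega$,

$$\varepsilon|b(x)-b(y)|\le Cc_1\,\omega(h_p)\min\{1,|x-y|/h_p\}\le\tfrac12\,\omega(|x-y|).\tag{21}$$

Thus $A\in\mathcal A_\omega$ and $\kappa\ge c\,\omega(h_p)^2\Lambda_p$. Together with $\kappa\ge1$, this proves the assertion. ∎

*Proof of Corollary 1.* Since every simplex is divided into at least two, there are simplices $K_\nu\in\mathcal T_{\nu+1}$, $\nu\ge1$, with disjoint interiors. Put $p_\nu=2^\nu$ and $m_\nu=p_\nu-(\nu+1)-2s$, and choose $\nu_0$ so that $m_\nu\ge p_\nu/2$ for $\nu\ge\nu_0$.

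For these $\nu$, let $b_\nu$ be the function of Lemma 8 for $K_\nu$ and $m_\nu$. It is the same for all $k\ge p_\nu$, because all the simplices involved are active. Put

$$A=\Big(1+\sum_{\nu\ge\nu_0}c_1\omega(h_{p_\nu})b_\nu\Big)I.$$

At most one term of the sum is nonzero at any point, so (21) shows that $A\in\mathcal A_\omega$. Lemma 8 gives $\kappa\ge c\,p_\nu\,\omega(h_{p_\nu})^2$ whenever $p_\nu\le k$.

For $p_\nu\le p<2p_\nu$ we have $p\,\omega(h_p)^2\le2p_\nu\,\omega(h_{p_\nu})^2$. The values $p<p_{\nu_0}$ are covered by $\kappa\ge1$. Hence $\kappa\ge c\Gamma$ for all $k$, and Theorem 1(a) gives the other inequalities. The last assertion follows from $p\asymp|\log h_p|$ and the monotonicity of $\omega$. ∎

*Proof of the lower bound in Theorem 2.* We may assume that $\min\{\Lambda,\log2r\}$ is large. Then we can choose $m\ge c\min\{\Lambda,\log2r\}$ so that $m+2s\le\delta\Lambda$ and the set $S$ of Lemma 8 satisfies $2\,\#S+1\le r$. We take $K$ from Lemma 4(b), and $A=(1+\varepsilon b)I$ with $\varepsilon=1-\mu^{-1}$.

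Start from a lexicographic order. The members of $S$ separate the other indices into at most $\#S+1$ intervals. Sort each interval by level. The new order has at most $2\,\#S+1$ runs, and (3) still holds for $i\in S$. Hence $\kappa\ge cm$. ∎

In a levelwise order, the position of a node cannot determine which other levels precede it. We obtain the same effect by letting the coefficient oscillate on different levels in different parts of $K$.

*Proof of the lower bound in Theorem 3.* Let $\delta'>0$ be a small constant. We may assume that $\Lambda$ is large. Let $m$ be the largest integer with $2^{m+1}(m+s)\le\delta'\Lambda$, so that $m\ge c\log2\Lambda$, and put $D=m+s$. By Lemma 4(b), there is a $K\in\mathcal T_l$ with

$$|K\setminus\Omega_p|\le\delta'|K|,\qquad p=l+2^{m+1}D\le k.$$

Number the binary words $\sigma$ of length $|\sigma|\le m$ by $N(\sigma)=0,1,2,\dots$, with shorter words first. Put

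$$l_\sigma=l+DN(\sigma),\qquad J_\sigma=\{l_\sigma+1,\dots,l_\sigma+D\}.$$

The $J_\sigma$ are disjoint sets of levels not exceeding $p$. Order the words so that all words beginning with $\sigma0$ come before $\sigma$, and all words beginning with $\sigma1$ come after $\sigma$. Relax the groups $J_\sigma$ in this order, level by level, and then relax the remaining levels one by one. This is a levelwise order.

We define sets $K_\sigma$ recursively, each a union of simplices of level $l_\sigma$. We start with $K$ for the empty word. For $|\sigma|<m$, let $\mathcal S_\sigma$ be the family of active simplices of level $l_\sigma$ in $K_\sigma$, and put

$$v_\sigma=\sum_{U\in\mathcal S_\sigma}\chi_U.$$

This function belongs to the level $l_\sigma+s\in J_\sigma$. Let $K_{\sigma1}$ be the union of the simplices of that level in $K_\sigma$ on which $\partial_1v_\sigma>0$, and let $K_{\sigma0}$ be the union of the others. The recursion can continue because $l_{\sigma0},l_{\sigma1}\ge l_\sigma+s$. The sets $K_\sigma$ with words of a fixed length partition $K$ up to null sets.

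Let $\mathcal S=\bigcup_{|\sigma|<m}\mathcal S_\sigma$. Let $\mathcal P$ consist of the active simplices of level $l_\alpha$ in $K_\alpha$, for all words $\alpha$ of length $m$. Every $\chi_U$ with $U\in\mathcal S$ is linear on each of these. We apply (17) to each word length separately. This shows that $\mathcal P$ covers $K$ except for a set of measure at most $C\delta'|K|$, and that

$$(1-C\delta')m|K|\le\sum_{U\in\mathcal S}|U|\le m|K|.$$

Put $F=\sum_{|\sigma|<m}1_{K_{\sigma1}}\nabla v_\sigma$, and let $F_T$ be its constant value on $T\in\mathcal P$. Then $|F|\le Cm$. Since $\partial_1v_\sigma$ has mean zero, the first component of $F$ has integral

$$\sum_{|\sigma|<m}\int(\partial_1v_\sigma)_+\,dx=\frac12\sum_{U\in\mathcal S}\int|\partial_1\chi_U|\,dx\ge c\sum_{U\in\mathcal S}|U|,$$

by (16). If $\delta'$ is small enough, (20) follows as in Lemma 8.

Now let $T\in\mathcal P$ lie in $K_\alpha$, and let $l_j\in J_\alpha$. The function $v_\sigma$ vanishes on $T$ unless $\alpha$ begins with $\sigma$. In that case, $J_\sigma$ precedes $J_\alpha$ exactly when $\alpha$ begins with $\sigma1$, that is, when $T\subset K_{\sigma1}$. Hence $(\nabla u_j)|_T=F_T$.

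Thus $y_{T,t}=0$ for $t\le D$, while $y_{T,t}\le Cm$ for all $t$. Consequently

$$\sum_{t\ge1}q^{2t}y_{T,t}^2\le Cm^2q^{2m}\le C.$$

Lemma 7, with $A=(1+\varepsilon b)I$ and $\varepsilon=1-\mu^{-1}$, gives $\kappa\ge cm\ge c\log2\Lambda$. ∎

We turn to some variants of Algorithm 1. Consider a sweep $e\mapsto e-\sum x_i\psi_i$ with $M'x=\rho(e)$, where

$$\|M'-M\|\le C,\qquad M'+M'^T-G\ge cI.$$

It lowers $\|e\|_a^2$ by $x^T(M'+M'^T-G)x\asymp|x|^2$. Both $M^{-1}$ and $M'^{-1}$ are bounded, so $|M'^{-1}\rho|\asymp|M^{-1}\rho|$ for every vector $\rho$. By (7), this sweep has the same $\kappa$ as Algorithm 1, up to constant factors. Three cases are of interest.

1. *Exact solution on the coarsest level*, when its indices are consecutive. The corresponding block of $G$ is uniformly positive definite. The lexicographic lower bound also holds if this solve is moved to the beginning of the sweep, since Lemma 8 puts no condition on level 1.

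2. *One damped Jacobi step on each level*, in a levelwise order, as in the operator $E_J$ of [3]. Suppose that the damping factor $\lambda>0$ satisfies $\|\lambda\sum_{l_i=l}P_i\|_a\le\lambda_0<2$ for all $l$. The diagonal blocks of $M'+M'^T-G$ are then at least $(2-\lambda_0)\lambda^{-1}$ times the diagonal of $G$. So Theorem 3 holds for this method, with constants depending also on $\lambda$ and $\lambda_0$.

3. *Point blocks*, in which the indices with the same node are consecutive and are solved for together. Suppose that $q=1/2$ and that each refinement shrinks the support of every existing nodal function by one half about its node, as the usual subdivision of triangles does. The difference $M'-M$ is bounded by (4). For $A=I$, each point block is a multiple, comparable to 1, of the uniformly positive definite matrix $(2^{-n|l-l'|/2})_{l,l'}$. The blocks for $A\in\mathcal A$ are spectrally equivalent to these. So Theorem 1 and Corollary 1 apply to point-block sweeps.

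Finally, our sharp results concern the norm of one sweep, and hence the exact rate $1-1/\kappa$ of the symmetrized iteration. Repeating the sweep without reversal does not restore uniform convergence. A unit vector $e$ attaining $\|E\|_a$ satisfies $\|e-Ee\|_a\le C\kappa^{-1/2}$, by (7) and Lemma 1, so $\|E^t\|_a\ge1-Ct\kappa^{-1/2}$. The number of such sweeps needed to halve every error therefore lies between $c\kappa^{1/2}$ and $C\kappa$. We have not determined it more precisely.
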